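# Least-Squares Regression with Difference Constraints in Almost Linear Time on Graphs of Small Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We assign real values to the vertices of a graph so as to minimize a sum of convex piecewise quadratic losses at the vertices and convex piecewise linear penalties on the differences along the edges. This includes weighted least-squares regression under monotonicity and Lipschitz constraints, which dynamic programming solves in $O(n\log n)$ time on paths and rooted trees. For graphs of any fixed treewidth, we give an exact deterministic algorithm that takes $n\cdot 2^{O(\sqrt{\log n})}$ arithmetic operations for arbitrary real data, provided that the minimum is attained. The bound remains $n^{1+o(1)}$ if a tree decomposition of width $n^{o(1)}$ is given. The best published strongly polynomial bound that we know is $O(n^4\log n)$, from an algorithm for general graphs. Quadratic penalties on the edges are not covered.

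**Keywords and phrases** Isotonic regression, Lipschitz regression, dynamic programming, treewidth, strongly polynomial algorithms

## 1 Problem Statement: Regression with Difference Constraints

We consider the following problem.

> Given a graph $(V,E)$, a convex piecewise quadratic *loss* $h_v$ for each vertex, and a convex piecewise linear *penalty* $g_{uv}$ for each edge, find real numbers $z_v$ that minimize
>
> $$\sum_{v\in V}h_v(z_v)+\sum_{uv\in E}g_{uv}(z_v-z_u). \tag{1}$$

Each function is continuous on a closed interval, possibly unbounded, and equals $+\infty$ outside. It is given by the sorted list of its pieces, and $n$ is the total number of pieces. We assume throughout that the minimum is finite and attained.

The model case is to minimize $\sum_v w_v(z_v-a_v)^2$ subject to lower and upper bounds on the differences $z_v-z_u$. The formulation also allows $L_1$, quantile and Huber losses, and total variation penalties.

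On a path, one can use the dynamic programming method described by Rote [18], whose intermediate objects are convex functions of one variable. Suppose, however, that $z_i$ is also tied to $z_{i+2}$ and $z_{i+3}$, or that the data lie on a grid with a few rows. The treewidth is still small, but the intermediate functions now have several variables, and we know of no compact representation for them.

## 2 Our Algorithm

Given a tree decomposition of width $\tau\ge2$, we solve (1) exactly with
$$n\cdot 2^{O(\sqrt{\log n\,\log\tau})}$$
arithmetic operations and comparisons (Theorem 10).

Like the method of pooling adjacent violators, the algorithm joins variables into rigid *blocks*. It stops when all blocks can be at their own best positions simultaneously. In the meantime it works with a tolerance $\eta$ that decreases from phase to phase. A block is *significant* if, in the unknown optimal solution, its loss has a derivative of absolute value at least $\eta$. Every significant block will be pooled within three phases. Our task is therefore to carry out a phase in time roughly proportional to the number of significant blocks, without knowing which ones they are.

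Four ideas make this possible.

1. The other blocks act only through intervals in which they should stay. Dynamic programming summarizes these intervals in small tables, which change only $n^{1+o(1)}$ times for fixed $\tau$ (Sections 4 and 5).
2. If the derivatives are rounded suitably, the number of blocks that take part in the rounded problem is at most proportional to the number of significant blocks (Section 7).
3. The rounding can be refined by moves in which all variables go in the same direction. Such a move finds the blocks it needs in $O(\log n)$ rounds (Section 8).
4. Each round is a linear program with real bounds and small integer objective coefficients. A second dynamic program, over quadratic functions, solves it in nearly linear time (Appendix A).

The notation $\tilde O$ hides factors polynomial in $\tau$ and $\log n$. We write $t_+=\max\{t,0\}$.

## 3 The Setup

**Normal form.** We add a vertex $0$ with $z_0=0$. The domains of all functions then become difference constraints, and we extend the functions linearly beyond their domains.

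Each penalty is an affine function plus terms $\omega(z_v-z_u-a)_+$ with $\omega>0$. Each loss has the same form with $u=0$, plus one term for every piece with second derivative $q>0$. We express these terms by auxiliary variables $\zeta$.

- The term $\omega(z_v-z_u-a)_+$ is the minimum of $\omega(\zeta-z_u-a)$ subject to $\zeta\ge z_v$ and $\zeta\ge z_u+a$.
- A bounded piece $[a,a']$ contributes the minimum of $\frac q2(\zeta-a)^2+q(a'-a)(z_v-\zeta)_+$ over $\zeta$. This function is differentiable, with second derivative $q$ on the piece and $0$ elsewhere. We then apply the first rule to its last term.
- A piece $[a,\infty)$ contributes the minimum of $\frac q2(\zeta-a)^2$ subject to $\zeta\ge z_v$. A piece $(-\infty,a]$ is symmetric, and a piece that covers $\mathbb R$ needs no change.

The size stays $O(n)$, and the width grows by at most a constant. We obtain the problem

$$\text{minimize }\sum_{v\ne0}\Bigl(\tfrac12w_vz_v^2-b_vz_v\Bigr)\quad\text{subject to }z_0=0\text{ and constraints }z_v-z_u\le c_{uv}, \tag{2}$$

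with $w_v\ge0$. We regard a constraint as an arc from $u$ to $v$ of length $c_{uv}$.

Some optimal solution satisfies $|z_v|\le M:=\sum|c_{uv}|+\sum|b_v|/w_{\min}$. Here $w_{\min}$ is the smallest positive weight, and the second term is omitted if there is none. To see this, consider the components formed by the tight constraints of an optimal solution. A component without vertex $0$ can be shifted, so $\sum(b_v-w_vz_v)=0$ over this component. If its weight is positive, this bounds its weighted mean by $\sum|b_v|/w_{\min}$. Otherwise we shift it at no cost until it joins another component or contains the value $0$. Values within a component differ by at most $\sum|c_{uv}|$, which gives the bound.

We add the constraints $|z_v|\le M$ and fix an optimal solution $z^*$ for the analysis.

**The tree.** A tree decomposition of width $\tau$ with $O(n)$ nodes can be converted in $\tilde O(n)$ time into a rooted binary one with $O(n)$ nodes, height $O(\log n)$, and width at most $3\tau+2$ [4]. We use such a decomposition, with vertex $0$ added to every bag $B_i$.

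Each constraint is assigned to a node whose bag contains its endpoints. The constraints $|z_v|\le M$ are assigned to every node whose bag contains $v$. Each vertex has a *home*, a node whose bag contains it. The home of $0$ is the root. From now on, $n\ge2$ bounds the numbers of vertices and nodes, and $\tau\le n$.

**Blocks and forces.** The algorithm adds equations $z_v-z_u=\text{const}$ that hold for $z^*$. Let $P$ be the current feasible set. It always contains $z^*$, and it is closed under the coordinatewise minimum $\wedge$ and maximum $\vee$.

The added equations partition the vertices into rigid classes. The classes that do not contain $0$ are the *blocks*. We name each block by a representative vertex $k$, whose home is the home of the block. Up to a constant, its loss is $\frac12w_kz_k^2-b_kz_k$, where $w_k$ and $b_k$ now refer to the whole block. Its *force* is the negative derivative
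$$f_k(\zeta)=b_k-w_k\zeta ,$$
and we put $y_k^*=f_k(z_k^*)$. When two blocks are pooled, their shifted force functions are added, and so are their values $y_k^*$. Relabeling the smaller class maintains the classes and offsets in $O(n\log n)$ total time.

Force vectors $y$ have an entry for each block, the entry $y_0=-\sum_{k\neq 0}y_k$, and zeros elsewhere. We write $y(S)=\sum_{v\in S}y_v$ and $\|y\|=\sum_{k\ne0}|y_k|$.

A pair $(z,y)$ is *balanced* if $z$ maximizes $y\cdot z$ over $P$. By optimality, $(z^*,y^*)$ is balanced. So is $(z,0)$ for every $z\in P$.

▶ **Lemma 1.** *Let $(z,y)$ and $(z',y')$ be balanced, and let $S=\{v: z_v-z'_v>\lambda\}$ for some $\lambda$. Then every difference constraint that is valid for $P$ and leaves $S$ is slack for $z$. Moreover, $y(S)\ge0\ge y'(S)$.*

**Proof.** For $u\in S$ and $v\notin S$ we have $z_v-z_u<z'_v-z'_u$. Thus constraints leaving $S$ are slack for $z$, and constraints entering $S$ are slack for $z'$. We can therefore lower $S$ slightly in $z$ and raise it slightly in $z'$, translating all values if necessary to restore $z_0=0$. Neither change can increase the respective linear objective. ◀

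▶ **Lemma 2.** *Let $(z,y)$ be balanced, and let $e_k\ge0$. Suppose that $y_k\le y_k^*+e_k$ whenever $z_k\ge z_k^*$, and $y_k\ge y_k^*-e_k$ whenever $z_k\le z_k^*$. Then $\|y-y^*\|\le2\sum_ke_k$.*

**Proof.** On $S=\{v:z_v>z_v^*\}$, the differences $y_k-y_k^*$ have a nonnegative sum by Lemma 1. Their positive parts are at most $e_k$, so their absolute values sum to at most $2\sum_{k\in S}e_k$. The blocks with $z_k<z_k^*$ are symmetric. Each remaining block contributes at most $e_k$. ◀

## 4 The Dynamic Programming Tables

For a tolerance $\eta>0$, block $k$ is *significant* if $|y_k^*|\ge\eta$. If $w_k>0$, the condition $|f_k(z_k)|\le\eta$ confines $z_k$ to the interval with endpoints
$$lo_k=(b_k-\eta)/w_k,\qquad hi_k=(b_k+\eta)/w_k .$$
These blocks are called *anchors*. Vertex $0$ is also an anchor, with $lo_0=hi_0=0$.

Let $d_i(u,v)$ be the shortest path distance using the constraints assigned to the subtree of node $i$. Let $d$ be this distance for the root. For $u,v\in B_i$, node $i$ stores $d_i(u,v)$ and
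$$L_i(u)=\max_k\,\bigl(lo_k-d_i(u,k)\bigr),\qquad H_i(u)=\min_k\,\bigl(hi_k+d_i(k,u)\bigr).$$
Here $k$ ranges over the anchors whose home is in the subtree of $i$. Each entry also stores its *winner*, the anchor that attains it. Comparisons are decided as if $\eta$ were infinitesimally smaller, and remaining ties between winners are broken by vertex number.

The table $d_i$ is the shortest path closure of the constraints at $i$ and the tables of its children. Cutting a shortest path at its last vertex in $B_i$ gives the recursion

$$L_i(u)=\max\Bigl\{\max_{k\text{ with home }i}\bigl(lo_k-d_i(u,k)\bigr),\ \max_{j\text{ child of }i,\ v\in B_i\cap B_j}\bigl(L_j(v)-d_i(u,v)\bigr)\Bigr\}. \tag{3}$$

The recursion for $H_i$ is symmetric. A change at one node is handled in $\tilde O(1)$ time by recomputing its ancestors. By copying this path, we can also make the change in a private version of the tables.

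A *conflict* is a pair of anchors with $lo_k>hi_{k'}+d(k',k)$, or a single block with $w_k=0$ and $|b_k|>\eta$. Here too, $\eta$ is taken infinitesimally smaller.

▶ **Lemma 3.** *The following statements hold, also when some of the blocks are ignored.*

(a) *Every conflict involves a significant block.*

(b) *If there is no conflict, then $z_v=\min_k(hi_k+d(k,v))$ defines a point of $P$ with $|f_k(z_k)|\le\eta$ for all blocks. Any coordinate of it can be found in $\tilde O(1)$ time.*

(c) *There is a conflict between anchors if and only if $L_i(u)>H_i(u)$ for some $i$ and $u\in B_i$. The two winners then form a conflict.*

**Proof.** (a) Otherwise $z^*$ would satisfy the conflicting conditions with a slightly smaller tolerance.

(b) The constraints hold by the triangle inequality. Clearly $z_k\le hi_k$, and the absence of conflicts gives $z_k\ge lo_k$. In particular, $z_0=0$. On the root bag, $z$ equals the table $H$. For a child $j$ of $i$ and $u\in B_j$, the value $z_u$ is the minimum of $H_j(u)$ and the values $z_v+d_j(v,u)$ for $v\in B_i\cap B_j$.

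(c) If $L_i(u)>H_i(u)$, the winners conflict by the triangle inequality. Conversely, take a conflict and a shortest path from $k'$ to $k$. Let $i$ be the lowest node whose subtree contains both homes and all arcs of the path. The path has a vertex $u\in B_i$, since otherwise a child of $i$ would qualify. For this vertex, $L_i(u)>H_i(u)$. ◀

Each node records whether the test in (c) succeeds somewhere in its subtree. The blocks of weight zero are kept in a priority queue by $|b_k|$. Thus a conflict can be found in $\tilde O(1)$ time.

## 5 Maintaining the Tables While the Tolerance Decreases

We store each entry as a linear function of $\eta$. Each node knows the next value of $\eta$ at which one of its candidates in (3) overtakes a winner, or at which some $L_i(u)$ passes $H_i(u)$. It also knows the first such event in its subtree. When an event is reached, we recompute all nodes with this event time, and their ancestors, from the bottom up.

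Pooling *modifies* at most three nodes: the node that receives the new constraint and the homes of the two representatives. There are fewer than $3n$ modifications in total.

▶ **Lemma 4.** *If $\eta$ never increases, the tables can be maintained in $n\cdot2^{O(\sqrt{\log n\log\tau})}$ total time.*

**Proof.** An *epoch* of node $i$ is a maximal period without modifications in its subtree. The nodes of one depth have at most $4n$ epochs altogether. Within an epoch, $L_i(u)-H_i(u)$ is monotone, so it becomes positive at most once. It remains to count the changes of winners within epochs, each of which costs $\tilde O(1)$ time.

Let $X_i$ be their number at node $i$, and let $c=O(\tau)$ bound the number of entries of $L_i$ and $H_i$. During an epoch, an entry follows the envelope of a fixed set of lines, so each anchor wins it for at most one time interval. The number of changes in the epoch is therefore at most $c$ times the number of distinct winners at $i$.

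Fix an integer $g\ge1$. At most $c2^g$ of these winners have their home fewer than $g$ levels below $i$. By (3), each of the others also wins at a node $j$ exactly $g$ levels below $i$. At most $c2^g$ anchors win at such nodes when the epoch begins. Any other anchor must become a winner there by a change during the epoch.

Let $Y_t$ be the sum of $X_i$ over the nodes of depth $t$. Summing over their epochs gives
$$Y_t\le 8c^22^gn+c\,Y_{t+g}.$$
For a tree of height $h=O(\log n)$, this yields $Y_t=O(c^2\,2^g\,c^{h/g}\,n)$. We choose $g=\lceil\sqrt{\log n\log\tau}\,\rceil$. Since $\tau\le n$, all factors polynomial in $\tau$ and $\log n$ are $2^{O(g)}$. ◀

## 6 Problems with Few Terms

We prove the following proposition in Appendix A.

▶ **Proposition 5.** *Consider a feasible system $z_0=0$, $z_v-z_u\le c_{uv}$, with real bounds, on a connected graph whose arcs come in opposite pairs. Let a binary tree decomposition of width $O(\tau)$ be given, with $0$ in every bag. Let $m$ bound the numbers of vertices, arcs and nodes. Let $\beta_v$, for $v\ne0$, be integers of absolute value at most $U\ge1$. Let the integer $\ell$ be at least the height of the tree, at least $\log_2(mU)$, and at least a suitable absolute constant.*

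*With $m(\tau\ell)^{O(1)}$ operations, we can find the coordinatewise greatest maximizer $z$ of $\beta\cdot z$, and a nonnegative integral flow on the arcs tight for $z$ that has net inflow $\beta_v$ at each $v\ne0$.*

For a set $Q$ of vertices, call a node *open* if it is the root or its subtree contains the home of a vertex of $Q$. The other children of open nodes are *frontier nodes*. The *skeleton* of $Q$ consists of the constraints $z_v-z_u\le d_i(u,v)$ for $u,v\in B_i$, where $i$ is an open or frontier node. It has size $\tilde O(|Q|+1)$. Let $W$ be its vertex set.

Cut a path between two vertices of $W$ at all its vertices in $W$. Each part is either an arc assigned to an open node, or a path in the subtree of a frontier node $i$ with both ends in $B_i$. So the skeleton preserves distances within $W$, and it describes the projection of $P$ onto $W$. The greatest extension of a point of this projection is given by
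$$z_k=\min_{u\in B_i}\bigl(z_u+d_i(u,k)\bigr) \tag{4}$$
for every $k$ whose home is in the subtree of the frontier node $i$.

A *step* is a pair $(k,\theta)$ of a block and a real number. For a unit $\Delta>0$, a vector $\beta$ and a set $A$ of steps, define
$$\Phi_A(z)=\beta\cdot z-\Delta\sum_{(k,\theta)\in A}(\theta-z_k)_+ .$$

▶ **Lemma 6.** *Let the $\beta_k/\Delta$ be integers, and let their absolute values and $|A|$ be polynomially bounded in $n$. Let $Q$ contain all blocks that occur in $\Phi_A$. In $\tilde O(|Q|+|A|+1)$ time we can find*

- *the values on the skeleton of $Q$ of the greatest maximizer $z\in P$ of $\Phi_A$;*
- *a set of* used *steps in $A$, such that $z_k\le\theta$ for the used steps and $z_k\ge\theta$ for the others;*
- *a nonnegative flow on the skeleton constraints tight for $z$, with net inflow $y_k=\beta_k+\Delta\cdot(\text{number of used steps of }k)$.*

*The pair $(z,y)$ is balanced.*

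**Proof.** For each step we add to the skeleton a variable $p$ with objective coefficient $\Delta$ and constraints $p\le\theta$ and $p\le z_k$. At every optimum, $p=\min\{\theta,z_k\}=\theta-(\theta-z_k)_+$. The two opposite arcs get length $2M+|\theta|+1$, so they are slack at every optimum. We attach the new variables to the home of $k$ through a balanced binary tree of copies of its bag. The height remains $O(\log n)$.

Now divide the objective by $\Delta$ and apply Proposition 5. By integrality, the unit of flow into $p$ comes entirely from $k$ or entirely from $0$. In the first case we call the step used. The flow on the skeleton certifies that $(z,y)$ is balanced. ◀

## 7 Rounding the Forces

During a phase, the blocks and $\eta$ are fixed, and we know a bound $D\ge\max_k|y_k^*|$. Let $s$ be the number of significant blocks. The unit $\Delta$ runs through $D,D/2,D/4,\dots$ and always satisfies $\Delta\ge n\eta$. We round a force $f$ to
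$$\sigma_\Delta(f)=\operatorname{sign}(f)\cdot\min\bigl\{D,\ \Delta\lceil(|f|-\eta)_+/\Delta\rceil\bigr\}.$$
The range that is rounded to zero is determined by $\eta$, not by $\Delta$. This is why the same tables serve for all units of a phase.

The function $\sigma_\Delta(f_k(\zeta))$ is a nonincreasing staircase. Let $\Gamma_k(\zeta)$ be the closed interval between its two one-sided limits at $\zeta$. For every $\Delta$, we have $0\in\Gamma_k(\zeta)$ if and only if $|f_k(\zeta)|\le\eta$.

A *state* consists of a balanced pair $(z,y)$ whose forces are multiples of $\Delta$, *residuals* $r_k\in\{-\Delta,0,\Delta\}$, and a set $T$ of blocks, such that
$$y_k+r_k\in\Gamma_k(z_k)\ \text{ for all blocks},\qquad y_k=r_k=0\ \text{ for }k\notin T. \tag{5}$$
We store $z$, $y$ and $r$ only on $T$.

Halving $\Delta$ changes the staircase by at most the new $\Delta$, and it preserves the condition $0\in\Gamma_k(z_k)$. Hence a state with $r=0$ becomes a state for the next unit when we choose suitable residuals on $T$.

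▶ **Lemma 7.** *In a state with $r=0$, we have $\|y-y^*\|\le2(s+1)\Delta$, and at most $5s+4$ blocks have $y_k\ne0$.*

**Proof.** For a significant block, all values in $\Gamma_k(z_k^*)$ are within $e_k:=\Delta$ of $y_k^*$. For any other block, $\Gamma_k(z_k^*)=\{0\}$, which is within $e_k:=\eta$ of $y^*_k$. Since $\Gamma_k$ is nonincreasing, Lemma 2 gives
$$\|y-y^*\|\le2(s\Delta+n\eta)\le2(s+1)\Delta .$$
An insignificant block with $y_k\ne0$ contributes at least $\Delta-\eta\ge\Delta/2$ to the left side. So there are at most $4(s+1)$ such blocks. ◀

## 8 Removing the Residuals

The procedure *Lower* removes all negative residuals by moving variables downward. Its mirror image *Raise* uses the tables $H_i$ and removes the positive residuals.

The *steps of block $k$* are the pairs $(k,\theta)$ where $\theta$ is the position of a jump of the staircase between the values $(j-1)\Delta$ and $j\Delta$, with $j\Delta>y_k+r_k$. A block of weight zero has none. By (5), all steps satisfy $\theta\le z_k$. For a block outside $T$, their positions are
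$$lo_k,\quad lo_k-\Delta/w_k,\quad lo_k-2\Delta/w_k,\quad\dots$$
and they do not depend on the value $z_k$, which we have not stored.

We arrange the steps in lists, using the skeleton of $T$. Each list is attached to a skeleton vertex $u$ and is sorted by decreasing key.

- A block $k$ with an open home has its own list, with $u=k$ and keys $\theta$.
- Each frontier node $i$ has a list for every $u\in B_i$. It contains the steps $(k,\theta)$ of all blocks with home in the subtree of $i$, with keys $\theta-d_i(u,k)$.

There are $\tilde O(|T|+1)$ lists, and each step lies in $O(\tau)$ of them.

The lists are not built in advance. The first key of a list of the second kind is $L_i(u)$. To advance it, we replace the winner's value $lo_k$ by the position of its next step (or $-\infty$ if there is none), in a private version of the tables. Thus a list delivers each step in $\tilde O(1)$ time.

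A list is *violated* by $z'$ if the key of its next step exceeds $z'_u$.

**Algorithm 1:** Lower.

```
β_k := y_k + min{r_k, 0} for k ∈ T;   // β_k = 0 for the other blocks
A := ∅;
loop
    compute (z′, y′) for Φ_A by Lemma 6, with Q = T ∪ {blocks occurring in A};
    if no list is violated by z′ then exit the loop;
    for each violated list do
        let j be the number of steps it has delivered so far;
        add its next j + 1 steps to A;   // or all that remain
z := z ∧ z′;   y := y′;   r_k := max{r_k, 0} for k ∈ T;
add the blocks with a used step to T;
```

▶ **Lemma 8.** *Algorithm 1 takes $\tilde O(|T|+1)$ time and produces a state without negative residuals.*

**Proof.** Throughout the proof, $z$, $y$, $r$ and $T$ refer to the old state.

*The vectors $z'$ increase from round to round.* Let $A\subseteq A'$, with greatest maximizers $z'$ and $z''$. The function $\Phi_{A'}-\Phi_A$ is nondecreasing, and $\Phi_A$ is separable. Hence
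$$\Phi_{A'}(z'\vee z'')-\Phi_{A'}(z'')\ge\Phi_A(z'\vee z'')-\Phi_A(z'')=\Phi_A(z')-\Phi_A(z'\wedge z'')\ge0 .$$
So $z'\vee z''$ maximizes $\Phi_{A'}$, which implies $z''\ge z'$. A list that is not violated in some round is therefore never violated again.

*In each round, at most $|T|$ steps of $A$ have $\theta>z'_k$.* Let $a$ be the number of these steps. They are used, and their blocks lie in $S=\{v:z_v>z'_v\}$. By Lemma 1,
$$0\ge y'(S)\ge y(S)-|T|\Delta+a\Delta\ge(a-|T|)\Delta .$$

*Running time.* Every step delivered by a violated list has a key larger than $z'_u$, and hence $\theta>z'_k$. A list that is still violated after $t$ rounds has delivered $2^t-1$ steps, so $2^t-1\le|T|$. Thus there are $O(\log n)$ rounds. In each round, the violated lists together have delivered $O(\tau|T|)$ steps, so only $\tilde O(|T|+1)$ steps are added. Lemma 6 gives the time bound.

*Correctness.* Consider the final $z'$. The function $\Phi_A$ is nondecreasing in all variables outside the skeleton of $T$. Its greatest maximizer therefore satisfies (4) for this skeleton. Since no list is violated, all steps outside $A$ have $z'_k\ge\theta$. We count them as unused.

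Let $\hat z=z\wedge z'$. All steps have $\theta\le z_k$, so $\hat z_k\le\theta$ for used steps and $\hat z_k\ge\theta$ for unused ones. Together with $\hat z_k\le z_k$ and (5), this gives
$$y'_k+\max\{r_k,0\}=y_k+r_k+\Delta\cdot(\text{number of used steps of }k)\in\Gamma_k(\hat z_k).$$

If $z'_k>z_k$, no step of $k$ is used, and $y'_k\le y_k$. Therefore
$$y'\cdot(z'-\hat z)\le y\cdot(z'-\hat z)=y\cdot\bigl((z\vee z')-z\bigr)\le0 ,$$
and $(\hat z,y')$ is balanced. Finally, a block that enters $T$ has a used step, so its value $\hat z_k=z'_k$ is known. ◀

## 9 The Regression Algorithm

Let $N$ be the smallest power of two with $N\ge8n^5$. Algorithm 2 maintains the invariant
$$|y_k^*|\le N\eta\quad\text{for all blocks} \tag{6}$$
between phases. It holds initially by the choice of $\eta$.

**Algorithm 2:** Regression with difference constraints.

```
η := 1 + max_v (|b_v| + w_v M);   build the tables;
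loop
    decrease η until there is a conflict or η = 0;
    if η = 0 then return the point of Lemma 3b;
    // A phase begins.
    D := Nη;   decrease η to η/N;
    T := ∅;
    while there is a conflict when the blocks of T are ignored do
        add its one or two blocks to T;
    z := the point of Lemma 3b with T ignored;   // computed only on T
    y := 0;   Δ := D;
    loop
        choose residuals on T that satisfy (5);
        Lower;   Raise;
        T := {blocks k : y_k ≠ 0};
        if Δ < 2nη then exit the loop;
        Δ := Δ/2;
    x := the flow of Lemma 6 for β = y, A = ∅, Q = T;
    for each skeleton constraint z_v − z_u ≤ d with flow x > 2nΔ do
        if u and v are in different classes then
            add z_u − z_v ≤ −d at the node of this constraint, and pool the classes;
```

For $\Delta=D$, the residuals exist because all values of $\Gamma_k$ lie in $[-D,D]$. Section 7 shows that they exist for the later units. The bound $|y_k^*|\le D$ follows from (6).

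The first line of the main loop preserves (6). If it actually decreases $\eta$, then by Lemma 3b and continuity, some $z\in P$ has $|f_k(z_k)|\le\eta$ for all blocks. Lemma 2, applied to $(z,0)$ with $e_k=\eta$, gives $\|y^*\|\le2n\eta$. If $\eta$ reaches $0$, all forces vanish at $z$. Then $z$ minimizes (2) over $P$, and it is optimal because $P$ contains $z^*$.

▶ **Lemma 9.** *The constraints added in a phase hold for $z^*$, and (6) holds at the end of the phase.*

**Proof.** By Lemma 7, $\|y-y^*\|\le2n\Delta$. Let $z$ be the maximizer that comes with the flow $x$. Suppose that a constraint from $u$ to $v$ carries flow and is slack for $z^*$. Since it is tight for $z$, it enters the set
$$S=\{p: z_p-z_p^*>z_u-z_u^*\}.$$
By Lemma 1, no flow leaves $S$, and $y^*(S)\le0$. The flow on the constraint is thus at most
$$y(S)\le y(S)-y^*(S)\le\|y-y^*\|\le2n\Delta .$$
(If $0\in S$, pass to the complement of $S$ for the second inequality.) So every constraint with a larger flow is tight for $z^*$.

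After pooling, each skeleton constraint that enters or leaves a block carries at most $2n\Delta$. There are at most $n^3$ skeleton constraints, and $\Delta<2n\eta$. Hence every block, viewed as a vertex set $K$, satisfies
$$|y^*(K)|\le|y(K)|+\|y-y^*\|\le(n^3+1)\cdot2n\Delta\le8n^5\eta\le N\eta .$$
This is (6). ◀

## 10 Runtime Analysis

Consider a phase with $s$ significant blocks. It starts because of a conflict, so $s\ge1$ by Lemma 3a. The conflicts that form the initial set $T$ involve disjoint sets of blocks, so $|T|\le2s$. After each of the $O(\log n)$ units, Lemma 7 gives $|T|\le5s+4$. In between, *Lower* enlarges $T$ to size at most $\tilde O(s)$. By Lemmas 6 and 8, the phase takes $\tilde O(s)$ time, apart from the maintenance of the tables and the classes.

Let $\eta_p$ be the tolerance used in phase $p$. Then $\eta_{p+1}\le\eta_p/N$. A block that is significant in phase $p$ has
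$$|y_k^*|\ge\eta_p>N\eta_{p+2}.$$
By (6), it has been pooled by the end of phase $p+2$. Fewer than $2n$ different blocks ever exist, so the numbers $s$ sum to at most $6n$ over all phases. The phases therefore take $\tilde O(n)$ time, and Lemma 4 dominates the total.

For rational input, all numbers have polynomial length. The distances and offsets are integer combinations of $M$ and the original bounds, and they have absolute value at most $2M$. This also controls $b_k$. The tolerance is its initial value or an event time computed from these numbers, divided by $N$ at most $6n$ times. Appendix A treats the numbers inside the solver.

▶ **Theorem 10.** *Consider an instance of (1) with convex piecewise quadratic losses and convex piecewise linear penalties, with $n$ pieces in total, whose minimum is finite and attained. Given a tree decomposition of width at most $\tau$, where $\tau\ge2$, with $O(n)$ nodes, Algorithm 2 finds an exact minimizer with*
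$$n\cdot2^{O(\sqrt{\log n\,\log\tau})}$$
*arithmetic operations and comparisons. It is deterministic and strongly polynomial.*

For fixed $\tau$, the decomposition can be computed in linear time [3].

## 11 Other Algorithms

On a path, Rote [18] treats weighted isotonic $L_1$ and $L_2$ regression by dynamic programming, and he mentions bounded differences as a further application. Agarwal, Phillips and Sadri [1] solve Lipschitz isotonic least-squares regression on rooted trees in $O(n\log n)$ time. Kolmogorov, Pock and Rolínek [15] obtain this bound for total variation on trees. The corresponding flow networks are series-parallel. Such networks are treated by Booth and Tarjan [5] for linear costs and by Tamir [20] for quadratic costs.

If every penalty has its only breakpoint at $0$, the problem decomposes by level sets into minimum cut problems [13]. Lipschitz bounds destroy this decomposition.

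In general, (1) is the dual of a flow problem with separable convex quadratic costs. Végh's strongly polynomial algorithm [23] solves it in $O(n^4\log n)$ time on arbitrary graphs. Cui, Li and Miao [9] extend strong polynomiality to constraint matrices with small integer entries. Small treewidth would speed up some steps of these methods, but we know of no published subquadratic strongly polynomial bound for (1) at every fixed treewidth.

Nearly linear running times are known for linear programs of small treewidth [11], and for minimum-cost flow with integer data, first for small treewidth [12] and recently for all graphs [24]. These bounds depend on the accuracy or on the size of the numbers. For maximum flow, Dadush, Orlin, Sidford and Végh [10] achieve the strongly polynomial bound $m^{1+o(1)}\tau$ for $m$ arcs.

### 11.1 Comparison

#### 11.1.1 Techniques

Contracting arcs with large flow is Orlin's idea [16]. Combining it with jumps to the next relevant scale for nonlinear costs is due to Orlin [17] and Végh [23]. Staircase approximations with a shrinking unit go back at least to Hochbaum and Shanthikumar [14].

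The distance tables are standard [6], and our skeletons are a weighted counterpart of the transitive covers in [10]. Section 5 uses a kinetic tournament [2]. Lemma 2 is an instance of the $L_1$ contraction principle of Crandall and Tartar [8], and the monotonicity argument in Lemma 8 is that of Topkis [21].

The solver in Appendix A follows the lazy updating of Cohen, Lee and Song [7], and the use of an elimination tree by Dong, Lee and Ye [11]. Interior point bounds that are independent of the costs originate with Vavasis and Ye [22].

What we add is a way to find the relevant blocks in time nearly proportional to their number (Lemmas 7 and 8), the bound on table changes under pooling (Lemma 4), and the count of lazy updates in Appendix A.

#### 11.1.2 Simplicity

On paths and trees, the algorithms cited above are both simpler and faster than ours. Our logarithmic factors are large, and the bound counts arithmetic operations, not bit operations.

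#### 11.1.3 Scope

Unlike Végh's algorithm, ours does not allow quadratic penalties on the edges. Lemma 2 limits the number of blocks that a rounding error can affect. The same error may still travel along a long path of edges, and we do not know how to avoid visiting them if their penalties are quadratic.

We also do not know whether Lemma 4 can be improved to $\tilde O(n)$. That would make the whole algorithm nearly linear.

## References

1. P. K. Agarwal, J. M. Phillips, and B. Sadri. Lipschitz unimodal and isotonic regression on paths and trees. In *Proc. LATIN*, 2010. arXiv:0912.5182.
2. J. Basch, L. J. Guibas, and J. Hershberger. Data structures for mobile data. *J. Algorithms*, 31:1–28, 1999.
3. H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 25:1305–1317, 1996.
4. H. L. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.*, 27:1725–1746, 1998.
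5. H. Booth and R. E. Tarjan. Finding the minimum-cost maximum flow in a series-parallel network. *J. Algorithms*, 15:416–446, 1993.
6. S. Chaudhuri and C. D. Zaroliagis. Shortest paths in digraphs of small treewidth. Part I: Sequential algorithms. *Algorithmica*, 27:212–226, 2000.
7. M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *J. ACM*, 68(1), 2021.
8. M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.*, 78:385–390, 1980.
9. B. Cui, H. Li, and X. Miao. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.
10. D. Dadush, J. B. Orlin, A. Sidford, and L. A. Végh. From incremental transitive cover to strongly polynomial maximum flow. arXiv:2510.20368, 2025.
11. S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. In *Proc. STOC*, 2021.
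12. S. Dong and G. Ye. Faster min-cost flow and approximate tree decomposition on bounded treewidth graphs. arXiv:2308.14727, 2024.
13. D. S. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. *J. ACM*, 48:686–701, 2001.
14. D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM*, 37:843–862, 1990.
15. V. Kolmogorov, T. Pock, and M. Rolínek. Total variation on a tree. *SIAM J. Imaging Sci.*, 9:605–636, 2016.
16. J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Oper. Res.*, 41:338–350, 1993.
17. J. B. Orlin. Improved algorithms for computing Fisher's market clearing prices. In *Proc. STOC*, 2010.
18. G. Rote. Isotonic regression by dynamic programming. In *Proc. SOSA*, 2019. doi:10.4230/OASIcs.SOSA.2019.1.
19. D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 26:362–391, 1983.
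20. A. Tamir. A strongly polynomial algorithm for minimum convex separable quadratic cost flow problems on two-terminal series-parallel networks. *Math. Programming*, 59:117–132, 1993.
21. D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 26:305–321, 1978.
22. S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Programming*, 74:79–120, 1996.
23. L. A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM J. Comput.*, 45:1729–1761, 2016.
24. A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.

## A Proof of Proposition 5

We follow the central path of the dual flow problem, with each logarithmic barrier term replaced by a quadratic polynomial. The main point is that these polynomials need to be renewed only $m\ell^{O(1)}$ times, whatever the costs are.

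The notation of this appendix is local. We set
$$\Lambda=2^\ell,\qquad\gamma=\ell^{-6},\qquad\delta=5\ell\gamma .$$
All estimates assume that $\ell$ exceeds a sufficiently large absolute constant. Among parallel arcs we keep only the shortest.

### A.1 Removing Degeneracy

Let $\nu$ be the number of vertices, and put $\beta'_v=\nu\beta_v+1$ for $v\ne0$. A *flow* now means a real vector on the arcs with net inflow $\beta'_v$ at each $v\neq0$. We minimize $c\cdot x$ over the nonnegative flows.

For every nonempty set $S\not\ni0$, the integer $\beta'(S)=\nu\beta(S)+|S|$ is nonzero. Hence a flow whose support is a forest is nonzero on a whole spanning tree. For the analysis, fix an optimal flow $x^*$ with spanning tree $F$. It satisfies $1\le x_e^*\le2\Lambda^2$ on $F$. Let $\bar c\ge0$ be the reduced costs for an optimal dual solution. They vanish on $F$, and $c\cdot x-\bar c\cdot x$ is the same for all flows.

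It suffices to find any optimal flow. We insert its arcs one by one into a dynamic forest [19]. When an arc closes a cycle, we push flow around it, decreasing the new arc, until some arc becomes empty, and we remove that arc. This takes $O(m\log m)$ time and leaves an optimal flow on a spanning tree. Making the tree arcs tight determines the maximizer $z$ of $\beta'\cdot z$.

A tree arc that cuts off $S\not\ni0$ carries $\pm(\nu\beta(S)+|S|)>0$. Since $0<|S|<\nu$, this implies $\pm\beta(S)\ge0$. So the same tree carries a nonnegative integral flow for $\beta$, and $z$ also maximizes $\beta\cdot z$. Among these maximizers, $z$ has the largest sum of coordinates. As the maximizers are closed under $\vee$, it is the greatest one.

### A.2 The Algorithm

Let $q_\rho$ be the second-order Taylor polynomial at $\rho>0$ of $q(x)=x/\Lambda^4-\ln x$. In terms of the *deviation* $\varepsilon=x/\rho-1$,
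$$q_\rho(x)=\frac x{\Lambda^4}-\ln\rho-\varepsilon+\frac{\varepsilon^2}2,\qquad q'_\rho(x)=\frac1{\Lambda^4}-\frac{1-\varepsilon^2}{x}.$$
For $|\varepsilon|\le\delta$, we have $|q_\rho(x)-q(x)|\le\delta^3$.

A *configuration* consists of a set of *live* arcs, a reference value $\rho_e$ for each of them, and a parameter $t\ge0$. Its flow $X$ minimizes
$$t\,c\cdot x+\sum_{e\text{ live}}q_{\rho_e}(x_e)$$
among the flows on the live arcs, without sign constraints. For every flow $x'$ on the live arcs, therefore,
$$\sum_{e\text{ live}}\bigl(t\bar c_e+q'_{\rho_e}(X_e)\bigr)(x'_e-X_e)=0. \tag{7}$$

The configuration is *good* if all deviations $\varepsilon_e=X_e/\rho_e-1$ satisfy $|\varepsilon_e|\le\delta$. Changes of the flow are measured in the norm $\|x\|_\rho=(\sum_e x_e^2/\rho_e^2)^{1/2}$. Section A.5 provides estimates $\tilde X_e$ with
$$|\tilde X_e-X_e|\le\gamma\rho_e/8. \tag{8}$$

**Algorithm 3:** Minimum-cost flow with real costs and small integer demands.

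```
t := 0;   make all arcs live, with ρ_e := Λ⁴;
loop
    if some live arc has |X̃_e/ρ_e − 1| > γ then
        choose the arc e for which this quantity is largest;
        ρ_e := X̃_e, rounded to a multiple of Λ⁻⁴;   // a renewal
    else if some live arc has ρ_e < Λ⁻³ then
        delete this arc;
    else if X does not depend on t then
        return X;
    else
        increase t so that X moves by between γ/16 and γ/8 in the norm ‖·‖_ρ;
```

Since the arcs come in opposite pairs, the constant vector $\Lambda^4$ is a circulation. The initial $X$ is this circulation plus the flow of least Euclidean norm. Comparison with $x^*$ shows that the initial deviations are at most $2/\Lambda\le\gamma/8$.

▶ **Lemma 11.** *Suppose that all configurations so far are good.*

(a) *All arcs of $F$ are live and have $X_e\ge1/(3m)$. Moreover, $t\,\bar c\cdot X+\sum_eX_e/\Lambda^4\le2m$.*

(b) *Every live arc has $X_e\ge\Lambda^{-3}/5$.*

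(c) *The next iteration moves $X$ by at most $\gamma/8$ in the new norm, on the arcs that remain live.*

**Proof.** (a) By induction, $F$ is live. Substituting $x'=x^*$ in (7) gives
$$t\,\bar c\cdot X+\sum_e\frac{X_e}{\Lambda^4}+\sum_e(1-\varepsilon_e^2)\frac{x_e^*}{X_e}=\sum_e(1-\varepsilon_e^2)+\sum_e\frac{x_e^*}{\Lambda^4}\le2m .$$
All terms on the left are nonnegative, which proves both bounds. The arcs of $F$ have $\rho_e\ge1/(4m)$, so they are not deleted next.

(b) For a live arc $e\notin F$, we apply (7) along the cycle that it forms with $F$. By (a),
$$\bigl|t\bar c_e-(1-\varepsilon_e^2)/X_e\bigr|\le4m^2\le\Lambda^3 .$$
Just after the latest increase of $t$, we had $X_e\ge\Lambda^{-3}/2$, and hence $t\bar c_e\le3\Lambda^3$. The last inequality also holds if $t=0$. So now $(1-\varepsilon_e^2)/X_e\le4\Lambda^3$.

(c) For an increase of $t$, this holds by construction.

For a renewal of $e$, (8) and (b) show that the old $X_e$ deviates by at most $\gamma/5$ from the new reference value. The derivative of the term for $e$ changes at $X_e$ by at most $\delta^2/X_e$. The Hessian is $\operatorname{diag}(\rho_e^{-2})$, so the minimizer moves by at most $2\delta^2\le\gamma/8$.

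After a deletion, the new flow is the flow with $x_e=0$ that is closest to $X$ in the norm. One candidate reroutes the amount $X_e\le2\Lambda^{-3}$ through $F$. On the remaining arcs, this is a change of norm at most $8m^{3/2}\Lambda^{-3}\le\gamma/8$. ◀

If the algorithm stops in a good configuration, then (7) holds for two values of $t$ with the same $X$. Taking $x'=x^*$ gives $\bar c\cdot X=0$. So $X$ is optimal.

### A.3 A Clock

For a good configuration, define
$$V=t\,\bar c\cdot X+\sum_{e\text{ live}}q_{\rho_e}(X_e)+4\ell\cdot(\text{number of deleted arcs}).$$
Lemma 11 and the bound $q\ge-4\ell$ give $|V|=O(m\ell)$. The *clock* is
$$C=5V+15\delta^3\cdot(\text{number of renewals so far}).$$
A renewal increases $V$ by at most $2\delta^3$, because the old flow is a candidate for the new minimum. So it advances the clock by at most $25\delta^3$.

On the positive reals we use the metric $\operatorname{dist}(a,b)=\min\{1,|\ln(a/b)|\}$.

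▶ **Lemma 12.** *In a run of good configurations, consider any configuration and a later one, marked by primes. Then*
$$\sum_{e\text{ still live}}\operatorname{dist}(X_e,X'_e)^2\le C'-C .$$

**Proof.** We have $t'\,\bar c\cdot X'\ge t\,\bar c\cdot X'$. Together with (7) for $x'=X'$, this gives $V'-V\ge\sum_eD_e$, where the sum is over the arcs that are live in the earlier configuration, and
$$D_e=q_{\rho'_e}(X'_e)-q_{\rho_e}(X_e)-q'_{\rho_e}(X_e)(X'_e-X_e).$$
For a deleted arc, the first term is replaced by $4\ell$. There are three cases.

If $e$ has been deleted, then $D_e\ge4\ell+\ln X_e-1-\delta^3\ge0$ by Lemma 11b.

If $e$ is live and has not been renewed, then $D_e=(X'_e-X_e)^2/(2\rho_e^2)\ge\operatorname{dist}(X_e,X'_e)^2/5$.

Otherwise, let $a=\ln(X'_e/X_e)$. Replacing both Taylor polynomials by $q$ gives
$$D_e\ge(1-\varepsilon_e^2)(\exp(a)-1-a)-\varepsilon_e^2a-2\delta^3 .$$
For $a\le0$, we use $\exp(a)-1-a\ge\min\{1,a^2\}/3$. For $a>0$, we use $\exp(a)-1-a\ge a^2/2$ and $\delta^2a\le a^2/4+\delta^4$. Either way, $D_e\ge\operatorname{dist}(X_e,X'_e)^2/5-3\delta^3$.

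Summing over the arcs proves the lemma. ◀

In particular, the clock never goes back. A *jump of size $\kappa$* of a group of arcs is a time interval in which no arc of the group is deleted and over which $\sum_e\operatorname{dist}(X_e,X'_e)^2\ge\kappa^2$. The sum is over the live arcs of the group. The next proof is the dyadic argument of Rademacher and Menshov.

▶ **Lemma 13.** *Consider disjoint groups of arcs and a stretch of at most $\Lambda^2$ iterations in a run of good configurations. Suppose that the clock advances by $Z$ in this stretch. Any collection of jumps of size $\kappa$ in the stretch, where jumps of the same group do not overlap, has $O(\ell^2Z/\kappa^2)$ members.*

**Proof.** Split each jump into $O(\ell)$ dyadic intervals. By the triangle inequality and the Cauchy–Schwarz inequality, the squared distances of its group over these intervals sum to $\Omega(\kappa^2/\ell)$. Each pair of a group and a dyadic interval is used at most once. By Lemma 12, all such pairs with intervals of one length contribute at most $Z$, and there are $O(\ell)$ lengths. ◀

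### A.4 The Number of Iterations

▶ **Lemma 14.** *All configurations are good. There are $O(m\ell^{15})$ iterations, and the clock advances by $O(m\ell)$ in total.*

**Proof.** Consider an initial run of at most $\Lambda^2$ iterations in which all configurations are good. We show that it obeys the stated bounds, and that its deviations are at most $4(\ell+1)\gamma\le\delta-\gamma$. The run then has fewer than $\Lambda^2$ iterations, and the next configuration is good by Lemma 11c. The lemma follows by induction.

*Counting iterations.* An arc is renewed only when its deviation exceeds $7\gamma/8$ in absolute value. At the start, or at its previous renewal, its flow deviated by at most $\gamma/5$ from the same reference value. So each renewal ends a jump of size $\gamma/2$ of this arc. By Lemma 13, the number $p$ of renewals satisfies
$$p=O(\ell^2/\gamma^2)\cdot(m\ell+\delta^3p).$$
Since $\ell^2\delta^3/\gamma^2=O(1/\ell)$, we get $p=O(m\ell^{15})$, and the clock advances by $O(m\ell+\delta^3p)=O(m\ell)$. Each increase of $t$ advances the clock by $\Omega(\gamma^2)$, so there are $O(m\ell^{13})$ of them. There are at most $m$ deletions.

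*Bounding deviations.* From here on, deviations are taken in absolute value. Let $n_j$ be the largest number of arcs with deviation above $j\gamma$ in any one configuration of the run. We claim that
$$n_{j+4}\le n_j/2\qquad(j\ge0).$$
Since $n_0\le m\le2^\ell$, the claim gives $n_{4(\ell+1)}=0$, as required.

Take a configuration in which some deviation exceeds $(j+4)\gamma$. Go back to the last configuration with all deviations at most $(j+2)\gamma$, and consider the stretch that starts one iteration later and ends at the chosen configuration. At its start, all deviations are at most $(j+2+\frac18)\gamma$.

Throughout the stretch, some deviation exceeds $(j+2)\gamma$. By (8), every iteration in it therefore renews an arc whose deviation exceeds $(j+2-\frac14)\gamma$. Let $p$ be the number of these iterations. The clock advances by at most $25\delta^3p$. By Lemma 13, any collection of jumps of size $\gamma$ of single arcs, not overlapping for the same arc, has $O(p/\ell)\le p/4$ members in this stretch.

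At most $n_j$ of the renewals are the first one in the stretch for an arc whose deviation exceeded $j\gamma$ at the start. Every other renewal ends a jump of size $\gamma$, which begins at the start of the stretch or at the previous renewal of that arc. Hence $p\le n_j+p/4$, and $p\le2n_j$.

In the same way, every arc with final deviation above $(j+4)\gamma$ ends a jump of size $\gamma$. So there are at most $p/4\le n_j/2$ such arcs. ◀

### A.5 Tracking the Flow by Dynamic Programming

By the Lagrange conditions, there are potentials $\pi$ with $\pi_0=0$ such that every live arc $e=(u,v)$ satisfies
$$X_e=2\rho_e-\rho_e^2\,\bigl(tc_e+\pi_u-\pi_v+\Lambda^{-4}\bigr).$$
The conservation equations form a Laplacian system for $\pi$. It is positive definite because the live arcs contain $F$.

Assign each arc to a node whose bag contains its endpoints, and let $E_i$ be the set of live arcs assigned to the subtree of $i$. If we eliminate the vertices that occur only strictly below $i$, the flows on $E_i$ become affine functions of $\xi_i=(t,\pi|_{B_i})$. Node $i$ stores three things:

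- the net inflow from $E_i$ at each vertex of $B_i$, as an affine function of $\xi_i$;
- the affine map from $\xi_i$ to $\xi_j$ for each child $j$;
- the quadratic form $Q_i$ that maps a change of $\xi_i$ to the squared norm of the resulting change of the flow on $E_i$.

Gaussian elimination computes these from the data of the children in $\tau^{O(1)}$ time. When an arc is renewed or deleted, we recompute the path from its node to the root. At the root, we solve the remaining equations.

**The estimates.** Each node remembers the value $\tilde\xi_i$ that $\xi_i$ had at its last *refresh*. Initially all nodes are refreshed, and after each iteration we refresh the root. Refreshing $i$ sets $\tilde X_e:=X_e$ for the arcs assigned to $i$ and computes $\xi_j$ for each child $j$. The child is refreshed in turn if its subtree contains the changed arc, or if
$$Q_j(\xi_j-\tilde\xi_j)>\bigl(\gamma/(8\ell)\bigr)^2 .$$

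No arc of $E_j$ has been renewed or deleted since the last refresh of $j$. Between that time and the last refresh of its parent, the flow on $E_j$ has changed by at most $\gamma/(8\ell)$ in norm. Summing along the path from the root to an arc gives (8).

The changed arc causes $O(\ell)$ refreshes per iteration. Every other refresh of a node $j$ below the root ends a jump of size $\gamma/(10\ell)$ of the group $E_j$. The groups of one depth are disjoint. By Lemmas 13 and 14, there are $m\ell^{O(1)}$ refreshes in total. Priority queues supply the arcs that Algorithm 3 selects, and the rounding of $\rho_e$ takes $O(\ell)$ steps of binary search. At the end, one pass down the tree produces $X$.

**Increasing $t$.** The root gives the square of the speed $\psi=\|dX/dt\|_\rho$. To avoid a square root, we descend from the root, always choosing the largest contribution to $\psi^2$ among the two subtrees and the arcs of the current node. We reach an arc whose speed $\psi_e=|dX_e/dt|/\rho_e$ satisfies $\psi_e\le\psi\le2^{O(\ell)}\psi_e$. Starting with the increment $\gamma/(8\psi_e)$, we halve it $O(\ell)$ times until its product with $\psi$ is at most $\gamma/8$, comparing squares. The product is then at least $\gamma/16$.

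**The size of the numbers.** The reference values have $O(\ell)$ bits. Each increment of $t$ comes from a linear system that involves only these values and $c$, and $t$ is a sum of polynomially many increments. For rational $c$, all numbers therefore have polynomial length.

The total number of operations is $m(\tau\ell)^{O(1)}$. This proves Proposition 5. ◀
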